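# Estimating density based shortest paths: minimax rates and a smoothness threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest paths of a density-based distance metric are used to interpolate between observations. We study how well they can be learned from $n$ samples of a compactly supported density on $\mathbb R^d$, $d\ge2$, in a sufficiently large Hölder ball of order $s$. The endpoints are drawn from the same density. The local cost is a nonconstant, nonincreasing function of the density, bounded away from zero and with two bounded derivatives. For $s\ge2$, the minimax expected excess length has order $n^{-(2s-1)/(2s+d)}$, and the minimax expected Hausdorff error has the order of its square root. No assumption on ties or conjugate points is needed. For every $s<2$, the minimax Hausdorff error does not tend to zero. The rates follow from a deterministic stability inequality for shortest paths in the Sobolev norm $H^{1/2}$.

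## 1. Introduction

A good interpolation between two observations passes through regions where observations are common. One way to obtain it is to charge each unit of length a cost $g(f(x))$ that decreases with the data density $f$, and to take the cheapest path. Sajama and Orlitsky (2005) studied the resulting density-based distance (DBD) metric. They estimate $f$ with a kernel, show that lengths cannot be estimated faster than $n^{-1/2}$, and, following Saul and Jordan (1997), interpolate along shortest paths. Their theorems concern lengths, and leave open how good the interpolating path is.

To see the difference, suppose that a low density hole lies between the endpoints. If one way around it is clearly shorter, a small error in $f$ moves the path slightly, and the extra length is of second order. If the two ways are nearly tied, an arbitrarily small error sends the path to the wrong side. Ties therefore rule out uniform recovery for the worst pair of endpoints. We ask what happens when the endpoints are two new observations.

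Later work gives limits and rates for density-based and conformal distances (Hwang et al., 2016; García Trillos et al., 2024; Taupin, 2026). For the paths, consistency theorems are available (Davis & Sethuraman, 2019; Groisman et al., 2022). The standard uniform bound on the density error gives excess length $O((\log n/n)^{s/(2s+d)})$ and does not locate the path. Rates are known for integral curves of noisy vector fields (Koltchinskii et al., 2007), where no choice between routes arises. We know of no earlier minimax rate for the interpolating path.

Under the assumptions of Section 2, we show that for $s\ge2$ the minimax excess length and Hausdorff error have orders
$$n^{-\frac{2s-1}{2s+d}}\qquad\text{and}\qquad n^{-\frac{2s-1}{4s+2d}}.$$
The first is faster than $n^{-1/2}$ when $s>1+d/2$, so the barrier for lengths does not apply to paths. In classification, such fast rates are obtained by assuming a margin condition (Audibert & Tsybakov, 2007). Here two bounded derivatives control the near-ties automatically. This threshold is sharp: for every $s<2$, no method locates the path with uniformly vanishing error.

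The main step is Theorem 1. For costs with two bounded derivatives, a perturbation of size $\delta$ in $H^{1/2}$ moves shortest paths by $O(\delta)$ and lengthens them by $O(\delta^2)$, on average over the endpoints.

Several ingredients have classical sources. Integration along geodesics gains half a derivative for smooth simple metrics (Natterer, 1986; Stefanov & Uhlmann, 2004). We need constants that depend on only two derivatives, and obtain them by an argument in the spirit of Pestov's identity (Sharafutdinov, 1994). Our treatment of ties uses semiconcavity (Cannarsa & Sinestrari, 2004), a chain rule for divergences of the kind studied by Ambrosio et al. (2007), and maximal functions as in Crippa and De Lellis (2008). The example for $s<2$ uses the branching of geodesics in rough metrics, which goes back to Hartman and Wintner (1951).

## 2. Problem setup and definitions

We observe independent samples $x_1,\dots,x_n$ from a density $f$ on $\mathbb R^d$, $d\ge2$. The length of a Lipschitz path and the DBD metric are
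$$\Gamma(\gamma;f)=\int g(f(\gamma(t)))\,|\gamma'(t)|\,dt,\qquad D(x,y;f)=\inf_{\gamma:x\to y}\Gamma(\gamma;f).$$
The known function $g:\mathbb R\to(0,1]$ satisfies the conditions of Sajama and Orlitsky (2005), with constant functions excluded:

**[Ag1]** $g$ is nonincreasing, is not constant, and equals $1$ on $(-\infty,\alpha]$ for some $\alpha>0$.

**[Ag2]** $\inf g>0$, and $g'$ and $g''$ exist and are bounded.

Write $s=k+\vartheta$ with $k$ an integer and $0<\vartheta\le1$. Let $\|f\|_{C^s}$ be the largest of the uniform norms of the derivatives of order at most $k$ and the $\vartheta$-Hölder constants of those of order $k$. Thus $s=2$ means a Lipschitz gradient. The class $\mathcal F(s,L)$ consists of the densities satisfying

**[Af1]** $\|f\|_{C^s}\le L$.

**[Af2]** $f$ vanishes outside the ball $B(0,L)$.

**Definition 1.** An *interpolator* is a measurable rule that maps the sample and two points $x,y$ to a Lipschitz path $\hat\gamma$ from $x$ to $y$. Its *excess length* is
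$$\mathrm{Exc}=\Gamma(\hat\gamma;f)-D(x,y;f).$$
Its *deviation* $\mathrm{Dev}$ is the infimum, over shortest paths $\gamma$ from $x$ to $y$ under $f$, of the Hausdorff distance between $\hat\gamma$ and $\gamma$.

Under $P_f$ and $E_f$, the endpoints $x,y$ are two further independent samples from $f$. We use the Sobolev norm
$$\|\varphi\|_{1/2}^2=\int(1+|\zeta|^2)^{1/2}|\hat\varphi(\zeta)|^2d\zeta .$$
Multiplication by a bounded Lipschitz function is bounded in this norm, by interpolation between $L^2$ and $H^1$.

## 3. Perturbing shortest paths

This section is deterministic. Fix $\Lambda\ge1$, and put $B=B(0,\Lambda)$ and $T=4\Lambda^2$. Call a cost $a:\mathbb R^d\to[\Lambda^{-1},\Lambda]$ *admissible* if $|\nabla a|\le\Lambda$ and $\nabla a$ is $\Lambda$-Lipschitz. Write $\Gamma_a(\gamma)=\int a(\gamma)|\gamma'|$, and let $D_a$ be the associated distance. It is at most $T$ on $2B\times2B$. In this section the constants in $\lesssim$ depend only on $d$ and $\Lambda$.

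Let $\mathcal S=\mathbb R^d\times S^{d-1}$, and let $\Pi_v$ be the projection onto $v^\perp$. A shortest path parametrized by $a$-length, together with its Euclidean unit tangent, is an orbit of the vector field
$$Z(x,v)=\big(v/a(x),\ a(x)^{-1}\Pi_v\nabla\log a(x)\big).\tag{1}$$
Denote the flow by $\Phi_t(\xi)$ and its position component by $X_t(\xi)$. For $|t|\le T$ the flow is bi-Lipschitz with constants $\lesssim1$. It preserves the Liouville measure $d\mu=a^d\,dx\,dv$.

Wherever $D_a$ is differentiable, its gradient determines the initial direction of a shortest path. So for almost every $(x,y)$ the shortest path is unique. We write it as $\gamma^a_{xy}:[0,1]\to\mathbb R^d$, with constant $a$-speed.

We will use the following consequence of integration by parts. If a matrix function $Y$ has uniform norm and Lipschitz constant $\lesssim1$, and $N(0)=0$, then for $0\le t\le T$,
$$\Big|\int_0^tY(r)N'(r)\,dr\Big|\lesssim|N(t)|+\int_0^t|N(r)|\,dr.\tag{2}$$

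Lemma 1 shows that the gradient of a perturbation largely cancels along most geodesics. Lemma 2 converts this into pointwise bounds, and Lemma 3 lets us integrate those bounds over endpoints, including the endpoints at which the shortest path jumps.

**Lemma 1 (Cancellation along geodesics).** *Let $a$ be smooth and admissible, let $\varphi\in C_c^\infty(\mathbb R^d)$, and put $P(\xi,t)=\int_0^t\nabla\varphi(X_r(\xi))\,dr$. Then*
$$\int_{\mathcal S}|P(\xi,t)|^2d\xi\lesssim\|\varphi\|_{1/2}^2\qquad(|t|\le T).$$

*Proof.* Unmarked norms are in $L^2(\mu)$. Along the geodesic of $\xi$, choose a parallel normal frame $E_1,\dots,E_{d-1}$ that is orthonormal for the metric $a^2|dx|^2$. Set
$$\eta(r)=\big(d\varphi(E_i(r))\big)_i,\qquad N(t)=\int_0^t\eta(r)\,dr,\qquad \Omega(u)=\|\varphi(X_u)-\varphi(X_0)\|^2 .$$
Let $A(t,r)$ solve the Jacobi equation $\partial_r^2A+R(r)A=0$ with $A(t,t)=0$ and $\partial_rA(t,t)=\mathrm{Id}$. The curvature matrix satisfies $|R|\lesssim1$. The scalar quantities below do not depend on the choice of frame.

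We first claim that for $t<r$,
$$\int\eta(r)\cdot A(t,r)\eta(t)\,d\mu=\tfrac{d-1}{2}\,\Omega'(r-t).\tag{3}$$
By invariance of $\mu$ we may take $t=0$. For a fixed vector $e$ and a smooth function $\psi$ on the unit sphere,
$$\int\nabla\psi\cdot\Pi_ve\,dv=(d-1)\int\psi\,(e\cdot v)\,dv.$$
Apply this on the Riemannian unit sphere at $x$, with $e$ the Riemannian gradient of $\varphi$ at $x$ and $\psi=\varphi(X_r)$. The left integrand is $\eta(r)\cdot A(0,r)\eta(0)$. After integration in $x$, the right side is $(d-1)\int\varphi(X_r)\,Z\varphi\,d\mu$. By invariance, this equals $\frac{d-1}2\Omega'(r)$, which proves (3).

Next put $u=r-t\in(0,1]$ and $W=A/u-\mathrm{Id}$. The matrix $-\partial_tA$ solves the Jacobi equation in $r$ with initial value $\mathrm{Id}$ and initial derivative $0$. Hence $A-u\,\mathrm{Id}$ is $O(u^3)$, its first derivatives are $O(u^2)$, and its mixed derivative is $O(u)$. Therefore
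$$|W|\lesssim u^2,\qquad|\partial_tW|\lesssim u,\qquad|\partial_r\partial_tW|\lesssim1 .$$
For $\tau\le1$, integrate by parts in $t$ and then in $r$ over $0<t<r<\tau$:
$$\iint\eta(r)\cdot W\eta(t)=-\int_0^\tau N(\tau)\cdot\partial_tW(t,\tau)N(t)\,dt+\iint N(r)\cdot\partial_r\partial_tW\,N(t).$$
The $\mu$-integral of this expression is $O(\tau^2S(\tau))$, where $S(\tau)=\sup_{0\le t\le\tau}\|N(t)\|^2<\infty$. Since $|N(\tau)|^2=2\iint\eta(r)\cdot(A/u-W)\eta(t)$, identity (3) gives
$$\begin{aligned}\|N(\tau)\|^2&=(d-1)\int_0^\tau\frac{\tau-u}{u}\,\Omega'(u)\,du+O(\tau^2S(\tau))\\&=(d-1)\,\tau\int_0^\tau\frac{\Omega(u)}{u^2}\,du+O(\tau^2S(\tau)).\end{aligned}$$
The second line uses $\Omega(u)=O(u^2)$ as $u\to0$.

Split $\varphi$ into frequencies above and below $1/u$. By invariance of $\mu$,
$$\Omega(u)\lesssim\|\varphi_{\rm high}\|_{L^2}^2+u^2\|\nabla\varphi_{\rm low}\|_{L^2}^2\lesssim\int\min(1,u^2|\zeta|^2)\,|\hat\varphi(\zeta)|^2d\zeta .$$
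Thus $\int_0^\infty\Omega(u)u^{-2}du\lesssim\|\varphi\|_{1/2}^2$. For a small constant $\tau$ the error term can be absorbed, so $S(\tau)\lesssim\|\varphi\|_{1/2}^2$. Cutting a longer interval into pieces and using invariance gives $\|N(t)\|\lesssim\|\varphi\|_{1/2}$ for $|t|\le T$.

Finally, $\nabla\varphi(X_r)$ is a linear combination of the $\eta_i(r)$ and $\frac{d}{dr}\varphi(X_r)$. The coefficients $a^2E_i$ and $a^2\partial_rX_r$ are bounded and Lipschitz in $r$. Apply (2), together with $\|\varphi(X_t)-\varphi(X_0)\|\lesssim\|\varphi\|_{L^2}$. □

For the next two lemmas, let $a,b$ be smooth and admissible, with $b-a$ compactly supported. For $0\le\lambda\le1$, set
$$\delta=\|b-a\|_{1/2},\qquad a_\lambda=a+\lambda(b-a),\qquad\varphi_\lambda=(b-a)/a_\lambda.$$
Then $a_\lambda$ is admissible and $\|\varphi_\lambda\|_{1/2}\lesssim\delta$. From now on $Z,\Phi,X,P$ refer to $a_\lambda$ and $\varphi_\lambda$. Define the smooth function
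$$F(\lambda,\xi,t)=\int_0^t\varphi_\lambda(X_r(\xi))\,dr .$$

**Lemma 2 (Bounding the derivatives of the line integral).** *There is a lower semicontinuous $M\ge0$ on $[0,1]\times\mathcal S$, with $\int M(\lambda,\xi)^2d\xi\lesssim\delta^2$ for each $\lambda$, such that the following holds. Put $G(\lambda,\xi,t)=M(\lambda,\xi)+M(\lambda,\Phi_t\xi)$. For $0\le t\le T$,*
$$|F|+|\partial_tF|+|\nabla_\xi F|\lesssim G,\qquad|\partial_\lambda F|\lesssim G^2,\qquad|\partial_\lambda X_t(\xi)|\lesssim M(\lambda,\xi),\tag{4}$$
$$|F(\lambda,\xi,t)-F(\lambda,\xi',t)|\lesssim|\xi-\xi'|\,\big(G(\lambda,\xi,t)+G(\lambda,\xi',t)\big).\tag{5}$$

*Proof.* We suppress $\lambda$. Define
$$m(\xi)^2=\varphi(X_0)^2+\int_{-T}^T\big(|P(\xi,r)|^2+\varphi(X_r)^2\big)\,dr .$$
This function is continuous in $(\lambda,\xi)$, and $\int m^2\lesssim\delta^2$ by Lemma 1. Averaging the identity $P(\xi,t)=P(\xi,r)-P(\Phi_t\xi,r-t)$ over $r\in[0,T]$ gives
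$$|P(\xi,t)|\lesssim m(\xi)+m(\Phi_t\xi).$$

We first prove (4) with $m$ in place of $M$. The bounds on $F$ and $\partial_tF$ are immediate. The linearization of (1) has bounded coefficients, so its fundamental matrix and the inverse of that matrix are bounded and Lipschitz in time. The bound on $\nabla_\xi F$ now follows from (2).

We have $\partial_\lambda Z=-\varphi Z+(0,a_\lambda^{-1}\Pi_v\nabla\varphi)$. Variation of constants and (2) give $|\partial_\lambda\Phi_t|\lesssim|P(\xi,t)|+m(\xi)$. By the first component of (1),
$$|\partial_t\partial_\lambda X_t|\lesssim|P(\xi,t)|+|\varphi(X_t)|+m(\xi).$$
The right side has $L^2(0,T)$ norm $\lesssim m(\xi)$, so $|\partial_\lambda X_t|\lesssim m(\xi)$. Since $\partial_\lambda\varphi=-\varphi^2$,
$$\partial_\lambda F=-\int_0^t\varphi(X_r)^2dr+P(\xi,t)\cdot\partial_\lambda X_t-\int_0^tP(\xi,r)\cdot\partial_r\partial_\lambda X_r\,dr .$$
The Cauchy–Schwarz inequality gives the bound on $\partial_\lambda F$.

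Let $\mathcal M$ be the Hardy–Littlewood maximal operator on $\mathcal S$. This space is doubling and satisfies a $(1,1)$-Poincaré inequality. Hence $\mathcal M$ is bounded on $L^2$, and every $C^1$ function $\psi$ satisfies
$$|\psi(\xi)-\psi(\xi')|\lesssim|\xi-\xi'|\big(\mathcal M|\nabla\psi|(\xi)+\mathcal M|\nabla\psi|(\xi')\big)$$
(Hajłasz & Koskela, 2000). Take $M=\mathcal Mm\ge m$. It is lower semicontinuous, being a supremum of continuous functions. Because $\Phi_t$ is bi-Lipschitz, $\mathcal M(m\circ\Phi_t)\lesssim M\circ\Phi_t$. This gives (5). □

We now regard $D=D_{a_\lambda}(x,y)$ as a function on
$$O=\{(\lambda,x,y):0<\lambda<1,\ x,y\in2B,\ x\ne y\}.$$
Let $Q$ be the part of $O$ on which $x,y\in B$.

Take a shortest path $\gamma$ at $(\lambda,x,y)$, with constant Euclidean speed on $[0,1]$. As a function of $(\lambda',x',y')$, the $a_{\lambda'}$-length of
$$\tau\mapsto\gamma(\tau)+(1-\tau)(x'-x)+\tau(y'-y)$$
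touches $D$ from above. Its second derivatives are $O(1/|x-y|)$ while the endpoints move by at most $|x-y|/4$. Therefore $D$ is locally semiconcave, with
$$\nabla^2D\le C|x-y|^{-1}\mathrm{Id}\tag{6}$$
in the sense of distributions. In particular, $\nabla D$ has locally bounded variation (BV). Let $v$ and $w$ be the initial and final unit tangents of the shortest path. At points of differentiability, the first variation formula gives
$$\nabla_xD=-a_\lambda(x)v,\qquad\nabla_yD=a_\lambda(y)w,\qquad(y,w)=\Phi_D(x,v),\tag{7}$$
$$I:=\partial_\lambda D=F(\lambda,(x,v),D).\tag{8}$$

We recall the BV chain rule (Ambrosio et al., 2000, Theorems 3.78 and 3.96). Let $q$ be a bounded, locally BV map on $O$. Discard an $\mathcal H^{2d}$-null set, which derivatives of BV functions do not charge. Each remaining point either lies in the jump set $J$, where $q$ has one-sided limits $q^\pm$ and a normal $\mathbf n$, or is a point of approximate continuity, where we set $q^+=q^-$ equal to the limit. Write $\tilde\partial q$ for the restriction of the measure $\partial q$ to the complement of $J$. For $\Psi\in C^1$,
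$$\partial[\Psi(q)]=\nabla\Psi(q^+)\,\tilde\partial q+\big(\Psi(q^+)-\Psi(q^-)\big)\otimes\mathbf n\ \mathcal H^{2d}|_J .\tag{9}$$

We apply this to $q=(\lambda,x,y,D,\nabla D)$, extending functions of unit vectors to be constant along rays near the sphere. By continuity, (7) and (8) also hold for the one-sided limits. Let $\mathcal L$ be Lebesgue measure on $O$, and define the measure
$$\nu=\mathcal L+|\partial_xv|.$$
It records both the continuous motion of the shortest path and its jumps.

**Lemma 3 (Bounding the contribution of ties and focusing).** *For every lower semicontinuous $H\ge0$ on $(0,1)\times\mathcal S$,*
$$\int_Q\sum_\pm\big[H(\lambda,x,v^\pm)+H(\lambda,y,w^\pm)\big]\,d\nu\lesssim\int_0^1\!\!\int_{\mathcal S}H\,d\xi\,d\lambda.$$
*In particular, $\nu(Q)\lesssim1$.*

*Proof.* By monotone approximation we may assume that $H$ is smooth. Abbreviate $H=H(\lambda,y,w)$, $\bar H=(H^++H^-)/2$ and $p=\nabla_xD$. The key identity is
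$$\operatorname{div}_x(Hp)=\bar H\operatorname{div}_xp .\tag{10}$$

Off $J$, (9) shows that the two sides differ by $\sum_j(\partial H/\partial w_j)\,p\cdot\tilde\partial_xw_j$. By symmetry of the Hessian of $D$,
$$a_\lambda(y)\,p\cdot\tilde\partial_xw_j=p\cdot\tilde\partial_{y_j}p=\tfrac12\tilde\partial_{y_j}|p|^2=0,$$
because $|p|=a_\lambda(x)$ does not depend on $y$.

On $J$, symmetry of the Hessian makes the jump of $\nabla D$ a nonzero multiple of $\mathbf n=(\mathbf n_\lambda,\mathbf n_x,\mathbf n_y)$. Since $|p^+|=|p^-|$, it follows that $(p^++p^-)\cdot\mathbf n_x=0$. Hence
$$(H^+p^+-H^-p^-)\cdot\mathbf n_x=\bar H\,(p^+-p^-)\cdot\mathbf n_x,$$
which completes the proof of (10).

The total variation of a positive semidefinite matrix measure is at most its trace. So (6) implies
$$|\partial_xp|\le C|x-y|^{-1}\mathcal L-\operatorname{div}_xp.$$
Choose cutoffs $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $|\nabla_x\chi|\lesssim|x-y|^{-1}$ that tend to $1$ on $Q$. Multiply the last inequality by $\chi\bar H$, integrate, and use (10). Since $\nu\lesssim\mathcal L+|\partial_xp|$, Fatou's lemma gives
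$$\int_Q\bar H\,d\nu\lesssim\int_O\frac{H(\lambda,y,w)}{|x-y|}\,d\mathcal L .$$
For fixed $\lambda$ and $y$, substitute $x=X_{-t}(y,w)$ with $t=D\le\Lambda|x-y|$. The Jacobian of $(w,t)\mapsto X_{-t}(y,w)$ is $O(t^{d-1})$. As $d\ge2$, the right side is $\lesssim\iint H\,d\xi\,d\lambda$. This handles the terms with $w^\pm$.

Exchanging the endpoints bounds the terms with $v^\pm$, but against the measure $\mathcal L+|\partial_yw|$. It remains to compare this measure with $\nu$. Applying (9) to $(x,v)=\Phi_{-D}(y,w)$ gives
$$|\partial_xv|\lesssim\mathcal L+|\partial_xw|,\qquad|\partial_yv|\lesssim\mathcal L+|\partial_yw| .$$
Symmetry of the Hessian gives $|\partial_xw|\lesssim|\partial_yv|$. Thus $\nu\lesssim\mathcal L+|\partial_yw|$, as required. For the last assertion, take $H$ to be the indicator that the position lies in $B$. □

**Theorem 1 (Average stability of shortest paths).** *Let $a,b$ be admissible, with $b-a$ compactly supported. Then*
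$$\iint_{B\times B}\big[\Gamma_a(\gamma^b_{xy})-D_a(x,y)\big]\,dx\,dy\lesssim\|b-a\|_{1/2}^2,$$
$$\iint_{B\times B}\ \sup_{0\le\tau\le1}|\gamma^b_{xy}(\tau)-\gamma^a_{xy}(\tau)|\,dx\,dy\lesssim\|b-a\|_{1/2}.$$

*Proof.* Suppose admissible costs converge in $C^1$ and the limiting shortest path is unique. Then the shortest paths converge to it in $C^1$, by compactness of the initial directions and continuous dependence in (1). Mollification preserves admissibility and does not increase $\|b-a\|_{1/2}$. By dominated convergence, we may therefore assume that $a$ and $b$ are smooth.

Put $\bar G=\sum_\pm[M(\lambda,x,v^\pm)+M(\lambda,y,w^\pm)]$. Lemma 3 with $H=M^2$, followed by the Cauchy–Schwarz inequality, gives
$$\int_Q\bar G^2d\nu\lesssim\delta^2,\qquad\int_Q\bar G\,d\nu\lesssim\delta.\tag{11}$$

Differentiate (8) in $x$ by (9), using (4) off $J$ and (5) on $J$. This yields $|\partial_xI|\lesssim\bar G\nu$. Mixed derivatives of $D$ commute, so $\partial_\lambda(a_\lambda(x)v)=-\partial_xI$. Since $|\varphi_\lambda(x)|\le M(\lambda,x,v)$, we get
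$$|\partial_\lambda v|\lesssim\bar G\nu .$$
Differentiating (8) in $\lambda$ in the same way now gives
$$|\partial_\lambda I|\lesssim\bar G^2\mathcal L+\bar G\,|\partial_\lambda v|\lesssim\bar G^2\nu.\tag{12}$$
The point $\gamma_\tau=X_{\tau D}(x,v)$ of the shortest path similarly satisfies, uniformly in $\tau\in[0,1]$,
$$|\partial_\lambda\gamma_\tau|\lesssim\bar G\mathcal L+|\partial_\lambda v|\lesssim\bar G\nu.\tag{13}$$

For a BV function $\psi$ and a Borel set $E$ of endpoint pairs, $|\partial_\lambda\psi|((0,1)\times E)$ is the integral over $E$ of the essential variation of $\psi$ in $\lambda$ (Ambrosio et al., 2000, Section 3.11). For almost every pair, the shortest paths converge to $\gamma^a_{xy}$ as $\lambda\to0$ and to $\gamma^b_{xy}$ as $\lambda\to1$. Because $\Gamma_b(\gamma^b_{xy})\le\Gamma_b(\gamma^a_{xy})$,
$$\Gamma_a(\gamma^b_{xy})-D_a(x,y)\le\int_{\gamma^a_{xy}}(b-a)-\int_{\gamma^b_{xy}}(b-a)=I(0,x,y)-I(1,x,y),$$
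where the integrals use Euclidean arc length. The first assertion follows from (11) and (12).

By (13), for each $\tau$ and each Borel set $E\subset B\times B$,
$$\iint_E|\gamma^b_{xy}(\tau)-\gamma^a_{xy}(\tau)|\,dx\,dy\lesssim\int_{(0,1)\times E}\bar G\,d\nu .$$
Given finitely many values of $\tau$, partition $B\times B$ according to which value gives the largest displacement, and sum these bounds. Let the finite set increase to a dense set and use (11). This proves the second assertion. □

## 4. Estimating shortest paths

Constants may now depend on $s,d,g,L$ and on the fixed functions chosen below, but not on $n$.

Let $K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Set
$$h=n^{-1/(2s+d)},\qquad\hat f_n(z)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{z-x_i}h\Big).$$
Let $\mathcal C$ be the set of functions that vanish outside $B(0,L+1)$ and have $C^2$ norm at most a sufficiently large constant $L'$. This set is closed and convex in $H^{1/2}$, and contains $\mathcal F(s,L)$ when $s\ge2$. Let $\tilde f_n$ be the $H^{1/2}$ projection of $\hat f_n$ onto $\mathcal C$.

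**Theorem 2 (Achievability).** *Let $s\ge2$. The interpolator that returns a shortest path for $\tilde f_n$ satisfies*
$$\sup_{f\in\mathcal F(s,L)}E_f\,\mathrm{Exc}\lesssim n^{-\frac{2s-1}{2s+d}},\qquad\sup_{f\in\mathcal F(s,L)}E_f\,\mathrm{Dev}\lesssim n^{-\frac{2s-1}{4s+2d}} .$$
*If $s>2$, the same bounds hold with the kernel estimator $\hat f_n$ itself.*

*Proof.* The biases of $\hat f_n$ and $\nabla\hat f_n$ have bounded support and are $O(h^s)$ and $O(h^{s-1})$. The integrated variances are $O(1/(nh^d))=O(h^{2s})$ and $O(h^{2s-2})$. Since $\|\varphi\|_{1/2}^2\lesssim\|\varphi\|_{L^2}\|\varphi\|_{H^1}$ and projection is nonexpansive,
$$E\|\tilde f_n-f\|_{1/2}^2\le E\|\hat f_n-f\|_{1/2}^2\lesssim h^{2s-1}.$$

The costs $a=g(f)$ and $b=g(\tilde f_n)$ are admissible for a fixed $\Lambda\ge L$. Their difference is $\tilde f_n-f$ times the bounded Lipschitz function $\int_0^1g'(f+\tau(\tilde f_n-f))\,d\tau$. Hence $E\|b-a\|_{1/2}^2\lesssim h^{2s-1}$. The endpoints have joint density at most $L^2$, so Theorem 1 gives both bounds.

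Now let $s>2$. Each derivative of $\hat f_n$ of order at most two has bounded mean and variance $O(h^{2s-4})$. Its summands are $O(h^{2s-2})$, and its Lipschitz constant is $O(h^{-d-3})$. Bernstein's inequality on a grid of polynomial size shows that $\hat f_n\in\mathcal C$, and hence $\hat f_n=\tilde f_n$, except with probability $O(e^{-n^c})$ for some $c>0$. On the exceptional event both losses are bounded, because $g$ is bounded above and below. □

The lower bounds share the following notation. Fix $\beta>0$ with $g'(\beta)<0$, and put $a_0=g(\beta)$. Let $B_0=B(0,\rho_0)$, where $\rho_0\le1$ is small enough that $2\beta\operatorname{vol}(2B_0)<1$. Put $\rho=\rho_0\inf g/10$. For any density, two points of $B(0,2\rho)$ are at distance at most $4\rho$, while a path joining them that leaves $B_0$ has length at least $16\rho$. Such a path has excess length bounded below by a constant.

**Theorem 3 (Matching lower bound).** *Let $s\ge2$ and $L\ge L_0(s,d,g)$. There is $c>0$ such that, for all large $n$ and every interpolator, some $f\in\mathcal F(s,L)$ satisfies*
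$$P_f\Big(\mathrm{Exc}\ge c\,n^{-\frac{2s-1}{2s+d}}\ \text{ and }\ \mathrm{Dev}\ge c\,n^{-\frac{2s-1}{4s+2d}}\Big)\ge c .$$

*Proof.* Let $f_0$ be a smooth, compactly supported density equal to $\beta$ on $B_0$. Let $\psi\ne0$ be smooth, radial and supported in $B(0,1/2)$, with integral zero. Translate the lattice $h\mathbb Z^d$ uniformly at random, and let $z_j$ be its points in $\frac12B_0$. With independent uniform signs $\omega_j$, set
$$f_\omega(z)=f_0(z)+\varepsilon h^s\sum_j\omega_j\psi\big((z-z_j)/h\big).$$
Here $\varepsilon\le1$ is a small constant chosen last, and no other constant depends on it. For large $L_0$ and $n$, these densities belong to $\mathcal F(s,L)$. On $B_0$, the cost $a=g(f_\omega)$ satisfies
$$|a-a_0|\lesssim h^s,\qquad|\nabla a|\lesssim\varepsilon h^{s-1},\qquad\operatorname{Lip}(\nabla a)\lesssim\varepsilon .$$
Fix $x,y\in B(0,\rho)$ with $l=|y-x|\ge\rho$, and put $\theta=(y-x)/l$.

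*Step 1: Reduction to the midpoint.* Shortest paths in $B_0$ have curvature $O(h^{s-1})$. So a shortest path from $x$ to $y$ is a graph $x+t\theta+u_*(t)$, with $u_*(t)\in\theta^\perp$ and $|u_*'|\lesssim h^{s-1}$. Consider
$$\mathcal J(u)=\int_0^la(x+t\theta+u)\sqrt{1+|u'|^2}\,dt$$
on the convex set where $u(0)=u(l)=0$ and $|u'|\le1$. Along a segment with direction $\eta$, its second derivative is almost everywhere at least
$$c\int|\eta'|^2-C\varepsilon\int(|\eta|^2+|\eta||\eta'|).$$
For small $\varepsilon$, Poincaré's inequality makes $\mathcal J$ strongly convex. Hence $u_*$ is unique, and $\mathcal J(u)-\mathcal J(u_*)\gtrsim|u(l/2)-u_*(l/2)|^2$.

Let $(x+y)/2+\hat u$ be the first point at which $\hat\gamma$ meets the bisecting hyperplane of $x$ and $y$. If $|\hat u|\le l/4$, replace the two parts of $\hat\gamma$ by shortest paths. The result is no longer than $\hat\gamma$ and is a graph of slope at most one. If $|\hat u|>l/4$, Euclidean geometry bounds the excess length below by a constant. Using also $|u_*'|\le1$, we obtain
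$$\mathrm{Exc}\gtrsim\min\{|\hat u-u_*(l/2)|^2,1\},\qquad\mathrm{Dev}\ge|\hat u-u_*(l/2)|/\sqrt2.\tag{14}$$

*Step 2: Linearization.* Let $\bar u$ vanish at $0$ and $l$ and solve
$$a_0\bar u''(t)=g'(\beta)\,\Pi_\theta\nabla f_\omega(x+t\theta).$$
Then $\bar u=\sum_j\omega_ju_j$, where $\|u_j'\|_\infty\lesssim\varepsilon h^s$ and only $O(1/h)$ of the $u_j$ are nonzero. Thus $E\|\bar u'\|_{L^2}^2\lesssim\varepsilon^2h^{2s-1}$.

The Euler–Lagrange equation for $u_*$ is
$$\Big(\frac{a\,u_*'}{\sqrt{1+|u_*'|^2}}\Big)'=\sqrt{1+|u_*'|^2}\ \Pi_\theta\nabla a .$$
The bracket equals $a_0u_*'+O(h^{2s-1})$. The right side equals $a_0\bar u''+O(\varepsilon|u_*|+h^{2s-1})$. Testing against $u_*-\bar u$ and absorbing a term for small $\varepsilon$ gives
$$\|u_*'-\bar u'\|_{L^2}\lesssim\varepsilon\|\bar u'\|_{L^2}+h^{2s-1}.$$
Therefore
$$E|u_*(l/2)-\bar u(l/2)|\lesssim\varepsilon^2h^{s-1/2}+h^{2s-1}.\tag{15}$$

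*Step 3: Many signs affect the midpoint.* Fix a unit vector $e\perp\theta$, and let $k(\zeta)=\int\psi(t\theta+\zeta)\,dt$ for $\zeta\in\theta^\perp$. This function is radial and compactly supported. It is nonzero, because its Fourier transform is the restriction of the radial function $\hat\psi$. So $|\partial_ek|\ge c$ on a set of fixed positive measure.

Write $z_j=x+t_j\theta-h\zeta_j$ with $\zeta_j\perp\theta$. For $t_j\in[l/4,3l/4]$, the Green function of the interval gives
$$e\cdot u_j(l/2)=-\frac{g'(\beta)}{2a_0}\,\varepsilon h^s\big[\min(t_j,l-t_j)\,\partial_ek(\zeta_j)+O(h)\big].$$
Call such an index *useful* if $|\partial_ek(\zeta_j)|\ge c$. The number of useful indices is always $O(1/h)$, and its mean over the lattice translation is $\gtrsim1/h$. It is therefore $\gtrsim1/h$ with probability bounded below.

*Step 4: The sample leaves these signs undecided.* Condition on the translation. Each factor of the likelihood depends on at most one sign, so the signs are independent given the sample. Let $\pi_j$ be the posterior probability that $\omega_j=1$.

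Flipping one sign changes the law of the sample by Kullback–Leibler divergence $O(n\varepsilon^2h^{2s+d})=O(\varepsilon^2)$. The quantity $E|2\pi_j-1|$ is the total variation distance between the laws given $\omega_j=1$ and $\omega_j=-1$. By convexity and Pinsker's inequality, it is $O(\varepsilon)$. So for small $\varepsilon$, with probability at least $1/2$, at least half of the useful indices have $\pi_j\in[1/4,3/4]$.

On these events, the posterior law of $e\cdot\bar u(l/2)$ is that of a sum of independent terms of size $O(\varepsilon h^s)$, with variance $\gtrsim\varepsilon^2h^{2s-1}$. By the Berry–Esseen theorem, it is within $O(\sqrt h)$ of a normal law in Kolmogorov distance. Hence there are $c_1,c_2>0$, independent of $\varepsilon,x,y$, such that
$$P\big(|\hat u-\bar u(l/2)|\ge2c_1\varepsilon h^{s-1/2}\big)\ge2c_2 .$$
By (15) and Markov's inequality, for small fixed $\varepsilon$ and large $n$,
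$$P\big(|\hat u-u_*(l/2)|\ge c_1\varepsilon h^{s-1/2}\big)\ge c_2 .$$
Apply (14) and integrate over the pairs $(x,y)$ considered, on which $f_\omega(x)f_\omega(y)\ge\beta^2/4$. The asserted bound holds on average over the prior, and hence for some $f_\omega$. □

The order $1/2$ in Theorem 1 is therefore optimal. If either inequality held with an $H^r$ norm for some $0\le r<1/2$, the proof of Theorem 2 would give a rate that contradicts Theorem 3.

## 5. Interpolating with rough densities

Below two derivatives, shortest paths can merge. We use this to make a single tie affect an open set of endpoint pairs.

Write $z=(z_1,z_\perp)$ and $\bar z=(z_1,-z_\perp)$, and call $\{z_\perp=0\}$ the axis. Put $l=\rho/6$ and $p_\pm=\pm\frac52le_1$.

**Lemma 4 (A tie shared by an open set of pairs).** *Let $1<q<2$, and let $\rho_0$ be sufficiently small. There are $\sigma>0$ and a compactly supported density $f_0\in C^q$ with the following properties.*

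1. *On $B_0$, $f_0(\bar z)=f_0(z)$, and the values of $f_0$ lie in a compact interval of positive numbers on which $g'<0$.*
2. *For $x\in B(-5le_1,\sigma)$ and $y\in B(5le_1,\sigma)$, every shortest path from $x$ to $y$ passes through $p_-$ and then through $p_+$.*
3. *Every shortest path from $p_-$ to $p_+$ leaves the axis.*

*Proof.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. On $2B_0$, put
$$a(z)=a_0\big(1+|z_\perp|^q+\kappa\,\chi(|z|/\sigma)\big)^{1/2}.$$
This is a valley along the axis with a small obstacle at the origin. For small fixed $\rho_0$ and $\kappa$, the inverse of $g$ near $\beta$ is defined on the range of $a$ and has a Lipschitz derivative. Set $f_0=g^{-1}(a)$ on $B_0$, and extend it to a compactly supported $C^q$ density. This gives property 1. The constants in the rest of this proof do not depend on $\sigma$.

The segment from $x$ to $y$ has length at most $a_0(10l+C\sigma)$. Since $a\ge a_0$ on $B_0$, a shortest path has Euclidean length at most $10l+C\sigma$. It therefore stays within $C\sqrt\sigma$ of the axis.

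Consider an arc of this path that crosses, and lies in, one of the four slabs $l\le\pm z_1\le2l$ and $3l\le\pm z_1\le4l$. Suppose it avoids the axis. In the parametrization with $|\gamma'|=a(\gamma)$, it solves $\gamma''=\nabla(a^2/2)$ for a time bounded below by a constant. Thus $r(t)=|\gamma_\perp(t)|>0$ satisfies $r''\ge cr^{q-1}$.

Put $t=0$ at the middle of this time interval, and reverse time if necessary so that $r'(0)\ge0$. Then $r$ increases strictly for $t>0$, and
$$r'(t)^2\gtrsim r(t)^q-r(0)^q\ge(r(t)-r(0))^q .$$
Because $q<2$, integration gives $r(t)\gtrsim t^{2/(2-q)}$. For small $\sigma$, this contradicts $r\le C\sqrt\sigma$.

The path therefore meets the axis in all four slabs. Between two axis points on the same side of the obstacle, the axis is the unique shortest path. So the path contains $p_-$ and $p_+$, and the bound on its Euclidean length forces the stated order. This proves property 2.

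The axis from $p_-$ to $p_+$ has length at least $5la_0+c\sigma$. The two segments through $2\sigma e_2$ avoid the obstacle and have total length $5la_0+O(\sigma^q)$. Since $q>1$, property 3 holds for small $\sigma$. □

**Theorem 4 (Failure below two derivatives).** *Let $0<s<2$ and $L\ge L_0(s,d,g)$. There is $c>0$ such that, for all large $n$ and every interpolator,*
$$\sup_{f\in\mathcal F(s,L)}P_f(\mathrm{Dev}\ge c)\ge c,\qquad\sup_{f\in\mathcal F(s,L)}P_f\big(\mathrm{Exc}\ge c\,n^{-\frac{s}{2s+d-1}}\big)\ge c .$$

*Proof.* Apply Lemma 4 with $\max(1,s)<q<2$, and write $D_0$ for the distance under $f_0$. Fix a shortest path $\gamma_*$ from $p_-$ to $p_+$, and a point $z$ of $\gamma_*$ off the axis. For every pair $x,y$ in property 2, both $\gamma_*$ and its reflection extend to shortest paths from $x$ to $y$. Consequently,
$$D_0(x,z)=D_0(x,\bar z),\quad D_0(z,y)=D_0(\bar z,y),\quad D_0(x,z)+D_0(z,y)=D_0(x,y).$$
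Put $\epsilon=D_0(z,\bar z)/24$. Since $g\le1$, the triangle inequality gives:

$(*)$ A path from $x$ to $y$ that meets both $B(z,3\epsilon)$ and $B(\bar z,3\epsilon)$ has $f_0$-length at least $D_0(x,y)+12\epsilon$.

Now let $h=n^{-1/(2s+d-1)}$. Take an arc of $\gamma_*$ through $z$ of Euclidean length $\epsilon/2$, and mollify the indicator of its $2h$-neighborhood at scale $h$. The resulting function $\psi_+\ge0$ equals $1$ on the arc and satisfies $\|h^s\psi_+\|_{C^s}\lesssim1$. Its support lies in $B(z,\epsilon)$ and has volume $O(h^{d-1})$. Let $\psi_-$ be its reflection.

Let $\psi_0$ be a fixed smooth density supported outside $B_0$, in a region where $f_0$ is bounded below. For large $L_0$ and $n$,
$$f_\pm=f_0+h^s\Big(\psi_\pm-\psi_0\int\psi_\pm\Big)$$
belong to $\mathcal F(s,L)$. The two laws of the sample have Kullback–Leibler divergence $O(nh^{2s+d-1})=O(1)$. So the two error probabilities of any test between them have sum bounded below (Tsybakov, 2009, Theorem 2.2).

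The route through $\gamma_*$ shows that $D(x,y;f_+)\le D_0(x,y)-ch^s$. Hence a path that avoids $B(z,\epsilon)$ has excess length $\gtrsim h^s$ under $f_+$. Likewise, a path that avoids $B(\bar z,\epsilon)$ has excess length $\gtrsim h^s$ under $f_-$. A path that meets both balls has excess length $\gtrsim1$ under both, by $(*)$, since lengths change only by a factor $1+O(h^s)$. Thus every path has $\mathrm{Exc}\gtrsim h^s$ under at least one of $f_\pm$.

It also follows that every $f_+$-shortest path meets $B(z,\epsilon)$, while every $f_-$-shortest path avoids $B(z,3\epsilon)$. Their Hausdorff distance is at least $2\epsilon$. So every path has $\mathrm{Dev}\ge\epsilon$ under at least one of $f_\pm$.

For each loss, apply the testing bound at each pair $(x,y)$. Then integrate over the two endpoint balls, on which $f_\pm$ are bounded below. □

**Remark (The worst pair of endpoints).** For any $s>0$, take a smooth $f_0$ equal to $\beta-\kappa\chi(|z|/\sigma)$ on $B_0$, and fix $x=p_-$, $y=p_+$. Properties 1 and 3 still hold, so the proof above gives both lower bounds for this single pair. Theorem 2 therefore cannot hold for the worst pair.

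In this example, $\Gamma(\gamma_*;f_-)-\Gamma(\gamma_*;f_+)\gtrsim h^s$. So even the length of a fixed path cannot be estimated uniformly faster than $n^{-s/(2s+d-1)}$. For $s>1$ and $d\ge2$, this rules out the exponent $\min\{s/(s+d),1/2\}$ stated in Theorem 1 of Sajama and Orlitsky (2005). Their proof treats the variance of the linear term as $O(1/n)$, whereas it has order $1/(nh^{d-1})$. We have not used that theorem.

## 6. Conclusions and future work

For $s\ge2$, sufficiently large Hölder balls and endpoints drawn from the data density, Theorems 2 and 3 determine the minimax excess length and deviation up to constants. For $s>2$, the kernel plug-in with the usual bandwidth $n^{-1/(2s+d)}$ attains both. The problem changes abruptly at $s=2$. At that value the deviation has order $n^{-3/(2d+8)}$, and below it the minimax deviation does not vanish. The exponent of the excess length also jumps, from at most $2/(d+3)$ to $3/(d+4)$.

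Two questions are not addressed here. We do not claim that the excess length bound in Theorem 4 is sharp. Our interpolator also uses an exact shortest path of the estimated metric, and we have not determined how large a graph is needed to compute a path with the same guarantees.
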